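# Discrete-Time Lossless Convexification without Perturbation: Sharp Failure Rates for Dual-Mode Pointing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time lossless convexification (DT-LCvx) bounds the number of grid points at which the solution of a convex relaxation violates a nonconvex control constraint. For dual-mode control, which is either off or in an annular sector, the known bound is planar and needs a controllability condition that point-mass vehicles do not satisfy. We ask for what fraction of initial states such a vehicle actually loses the bound. For a chain of $r\ge2$ integrators in $\mathbb R^m$, a circular pointing cone and $N$ grid points, this fraction has exact order $N^{-(m-2)}$ for even $r$ and $N^{-2(m-2)}$ for odd $r$. When $m\ge3$, a shutdown penalty makes it zero for even $r$ but bounded away from zero for odd $r$. For planar and polyhedral cones it never tends to zero. For landing in $\mathbb R^3$ we give a test on the initial state that guarantees at most two violations.

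## I. Introduction

Lossless convexification replaces a nonconvex thrust constraint by a convex one and shows that the relaxed optimum obeys the original constraint. In continuous time it covers lower thrust bounds [2], pointing constraints [3], and semi-continuous inputs in polyhedral cones [4].

After discretization, some grid points may violate the constraint. Luo, Echigo and Açıkmeşe [5] bounded their number by $n-1$, where $n$ is the state dimension, after a random perturbation of the dynamics. Later work treats piecewise linear controls [6], discrete-valued inputs [7] and constraints between grid points [8]. Luo, Spada and Açıkmeşe [1] introduced a dual-mode relaxation and proved the bound $2n-2$ for planar control. For circular cones in higher dimension they obtain no bound and suggest polyhedral cones instead. They also propose a penalty on $\|u\|$ as a heuristic.

The theorem of [1] requires controllability by thrust along a single edge of the cone. A point mass in uniform gravity never has this property, so the example in [1] perturbs the state matrix by $10^{-5}$. This raises a question: *for the unperturbed vehicle, how large is the set of initial states at which many violations occur?*

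The closest result we know is due to Leparoux, Hérissé and Jean [9, Lemma 4.1]. For a continuous-time rocket, they show that a singular throttle arc forces the initial horizontal position and velocity to be collinear. Our test in Section IV is a discrete, quantitative relative of that observation. Collinearity does not answer the question, however. On a grid the exceptional set can have positive volume, and for higher-order vehicles the singular arcs need not be planar.

**Contributions:** We determine the exact order of the volume of the exceptional set. With $r$ the number of integrators and $\kappa$ the weight of the penalty, the orders are as follows.

| Pointing cone in $\mathbb R^m$ | $\kappa=0$ | $\kappa>0$ |
|---|---|---|
| circular, $m\ge3$, $r$ even | $N^{-(m-2)}$ | $0$ |
| circular, $m\ge3$, $r$ odd | $N^{-2(m-2)}$ | $1$ |
| planar or polyhedral | $1$ | $1$ |

The orders are the same whether failure means exceeding an explicit constant or violating at a small fixed fraction of all grid points. For $r=2$ and $\kappa>0$ we also characterize all convex cones with a null exceptional set. Thus, for the unperturbed landing model, the circular cone left open in [1] is the well-behaved case, and the penalty has a provable benefit.

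**Notation:** $\mathcal P_d$ is the space of real polynomials of degree at most $d$. $N_K(w)$ is the normal cone of $K$ at $w$, and $\Pi$ is the projection onto $K$. $\mathcal H^k$ is Hausdorff measure. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $N$ or on the initial state.

## II. Problem formulation

Let $m,r\ge2$ and consider
$$y^{(r)}=-k_d\,y^{(r-1)}+u+g,\qquad y(t)\in\mathbb R^m,\quad 0\le t\le t_f .$$
Here $g$ is constant, $k_d\ge0$, and $k_d=0$ if $r>2$. The case $r=2$ is the landing model of [1]. The state $x=(y,\dots,y^{(r-1)})$ has dimension $n=mr$. The control equals $u_i$ on the $i$th of $N$ cells of length $h=t_f/N$.

The pointing cone $K$ is closed and convex, has interior points, and contains no line. Fix $0<\rho_{\min}<\rho_{\max}$, $\kappa\ge0$ and a final state $x_f$. Put
$$f(u)=\max(\|u\|,\rho_{\min})+\kappa\|u\|,\qquad V=\{u\in K:\|u\|\le\rho_{\max}\}.$$

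**Problem 1 (P1):** Minimize $h\sum_i f(u_i)$ over controls steering $x_{\rm init}$ to $x_f$ with $u_i\in K$ and $\|u_i\|\in\{0\}\cup[\rho_{\min},\rho_{\max}]$.

**Problem 2 (P2):** The same, with the control constraints relaxed to $u_i\in V$.

After elimination of the slack variable, Problem 4 of [1] with fuel cost and fixed final state is P2 with $\kappa=0$. Its penalized variant is P2 with $\kappa>0$. A *violation* is an index $i$ with $0<\|u_i\|<\rho_{\min}$.

We next eliminate the state. Let $s(t)=\int_0^te^{k_d\tau}d\tau$ and $\phi(s)=(1,s,\dots,s^{r-1})$. The boundary conditions are equivalent to
$$\int_0^{t_f}\phi(s(t))\otimes u(t)\,dt=\hat b,$$
where $\hat b$ is an invertible affine function of $x_{\rm init}$. For $k_d=0$ this follows by integration by parts. For $r=2$ it follows from
$$\tfrac{d}{dt}(\dot y+k_dy)=u+g,\qquad \tfrac{d}{dt}(s\dot y-y)=s\,(u+g).\tag{1}$$

Let $s_i$ be the mean of $s(t)$ on cell $i$. The mean of $\phi(s(t))$ there is $T_N\phi(s_i)$, where $T_N=I+O(h^2)$ is unit triangular, and $T_N=I$ if $r=2$. With $b=(T_N^{-1}\otimes I)\hat b$, P2 takes the following form.

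**Problem 3 (P3):**
$$W(b)=\min\Big\{h\sum_if(u_i)\;:\;u_i\in V,\ \ h\sum_i\phi(s_i)\otimes u_i=b\Big\}.$$

We call $b$ the *moment* of $u$. Volume in $b$ is a fixed multiple of volume in $x_{\rm init}$, and the feasible moments are bounded uniformly in $N$. We keep two assumptions of [1].

**Assumption 1 (Slater).** $b$ is interior to the domain of $W$.

**Assumption 2 (Transversality).** If $\kappa=0$, then $W(b)>t_f\rho_{\min}$. Equivalently, each optimal control has $\|u_i\|>\rho_{\min}$ for some $i$.

The first excludes only a null set of feasible moments. The second excludes the long-horizon case treated in [5].

**Definition 1.** The *failure set* $F_N(j)$ consists of the $b$ that satisfy both assumptions and for which some optimal control has more than $j$ violations.

Identify $X=\mathcal P_{r-1}^m$ with $\mathbb R^n$, so that $\langle p,\phi(s)\otimes u\rangle=p(s)^\top u$. Define
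$$\delta(z)=\|\Pi z\|,\qquad U(z)=\arg\max_{u\in V}\,\big(z^\top u-f(u)\big).$$
Let $\bar u(z)$ be the element of $U(z)$ of least norm. The function $\delta$ is the distance to the polar cone. It is convex, and on $\{\delta>0\}$ it has the locally Lipschitz gradient $\omega(z)=\Pi z/\delta(z)$.

**Lemma 1 (Optimality conditions).**

(a) If $\delta(z)>0$, then $U(z)=\Sigma\,\omega(z)$, where

| $\delta(z)$ | $<\kappa$ | $=\kappa$ | $\in(\kappa,\kappa+1)$ | $=\kappa+1$ | $>\kappa+1$ |
|---|---|---|---|---|---|
| $\Sigma$ | $\{0\}$ | $[0,\rho_{\min}]$ | $\{\rho_{\min}\}$ | $[\rho_{\min},\rho_{\max}]$ | $\{\rho_{\max}\}$ |

If $\delta(z)=0$, then $U(z)=\{0\}$ for $\kappa>0$, and $U(z)=\{u\in K\cap z^\perp:\|u\|\le\rho_{\min}\}$ for $\kappa=0$.

(b) Let $w\in K$ be a unit vector and $0<a<\rho_{\min}$. Then $aw\in U(z)$ if and only if $z\in\kappa w+N_K(w)$. In that case $\Pi z=\kappa w$.

(c) If $p\in X$ and
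$$u_i\in U(p(s_i))\quad\text{for all } i,\tag{2}$$
then $u$ is optimal for its moment $b$, and $p\in\partial W(b)$. Conversely, under Assumption 1 there is a $p$ for which every optimal control satisfies (2).

*Proof.* For $u\in K$ we have $z^\top u\le(\Pi z)^\top u\le\delta(z)\|u\|$. When $\delta(z)>0$, equality holds throughout exactly for $u\in\mathbb R_+\omega(z)$. Maximizing over $\|u\|$ gives (a). Part (b) is the first-order condition at $aw$.

For (c), condition (2) says that $u$ minimizes $h\sum_i(f(u_i)-p(s_i)^\top u_i)$ on $V^N$. This holds exactly when $u$ is optimal for its moment $b$ and $p\in\partial W(b)$. The convex function $W$ has a subgradient at each interior point of its domain. ∎

As usual, $p$ is called the *primer*.

## III. Theoretical guarantees and failure rates

### A. Primers on a circular cone

Let $K=\{u:\xi^\top u\ge\|u\|\cos\alpha\}$, with $\|\xi\|=1$ and $0<\alpha<\pi/2$. Write $z=(z_0,z_\perp)$, where $z_0=\xi^\top z$. For a unit vector $e\in\xi^\perp$, put
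$$w(e)=(\cos\alpha,\;e\sin\alpha),\qquad \nu(e)=(-\sin\alpha,\;e\cos\alpha).$$
Then $N_K(w(e))=\mathbb R_+\nu(e)$. Let $J=\operatorname{diag}(-\cot\alpha,\ \tan\alpha\, I)$ and $q(z)=z^\top Jz$. The zeros of $q$ are the vectors $\lambda\nu(e)$ with $\lambda\in\mathbb R$, and $J\nu(e)=w(e)$.

Set $z_*=\kappa\xi/\cos\alpha$ and $\lambda_*=\kappa\tan\alpha$, so that $\kappa w(e)=z_*+\lambda_*\nu(e)$. By Lemma 1(b), a violation at $i$ implies
$$q(p(s_i)-z_*)=0\quad\text{or}\quad\|p(s_i)\|^2=\kappa^2 .\tag{3}$$
If $\kappa=0$, the first equation holds in both cases.

The function $\chi(\lambda)=\delta(z_*+\lambda\nu(e))$ is convex and independent of $e$. It equals $\kappa$ for $\lambda\ge\lambda_*$ and exceeds $\kappa$ just below $\lambda_*$. Indeed, if $\kappa>0$, then $\kappa w-\epsilon\nu\in\operatorname{int}K$ for small $\epsilon>0$; if $\kappa=0$, use $-\xi^\top\nu>0$. Hence $\chi$ is strictly decreasing on $(-\infty,\lambda_*]$ and equals $\kappa+1$ at exactly one point $\lambda_1$.

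Call a vector polynomial $Q$ *null* if $q(Q)\equiv0$. Up to scaling of coordinates, these are the Pythagorean polynomial tuples studied in [10]. Put $\lambda_Q=-Q_0/\sin\alpha$, so that $Q(s)=\lambda_Q(s)\nu(e(s))$ for some unit vector $e(s)$.

Let $Z_d$ be the set of null $P\in\mathcal P_d^m$ whose components have no common complex root and for which $\lambda_P$ is positive on $\mathbb R$ and has degree $d$. For $P\in Z_d$, the vector $JP(s)$ is a positive multiple of $w(e(s))$.

**Lemma 2 (Null polynomials).** Let $d\le r-1$.

(a) Each nonzero null $Q\in X$ is a product $\psi P$, with $P\in Z_d$ for some even $d$ and $\psi\in\mathcal P_{r-1-d}$. The set $Z_d$ is nonempty if $d=0$, or if $d$ is even and $m\ge3$.

(b) If nonempty, $Z_d$ is a manifold of dimension $(m-2)(d+1)+1$, with
$$T_PZ_d=\{\zeta\in\mathcal P_d^m:\zeta^\top JP\equiv0\}.$$
Its elements with a prescribed $\lambda_P$ form a set of dimension at most $(m-3)(d+1)+1$.

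(c) For $P\in Z_d$, the space $D(P)=\operatorname{span}\{\phi(s)\otimes JP(s):s\in\mathbb R\}$ has dimension $r+d$. The integrals of $\phi\otimes JP$ over any $r+d$ disjoint time intervals of positive length form a basis.

(d) If $\zeta\in T_PZ_d$, then $q(\zeta(s))\ge0$ for all $s$. Moreover, $q(\zeta)\equiv0$ only if $\zeta\in\mathbb RP$.

*Proof.* (a) Divide $Q$ by the greatest common divisor of its components to obtain $P$. Since $\|P(s)\|=|\lambda_P(s)|$, the polynomial $\lambda_P$ has the same degree as $P$ and has no real root. Its degree is therefore even, and we may choose its sign. Constants $\nu(e)$ lie in $Z_0$. For even $d$ and $m\ge3$, take
$$\lambda_P=(1+s^2)^{d/2},\qquad P_\perp=\cos\alpha\,\big(\operatorname{Re}(1+\mathrm is)^d,\ \operatorname{Im}(1+\mathrm is)^d,\ 0,\dots,0\big).$$

(b) We use the following fact. If $f_1,\dots,f_k$ have no common root and maximal degree $d$, then
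$$\textstyle\sum_l f_l\,\mathcal P_j=\mathcal P_{j+d}\qquad(j\ge d).\tag{4}$$
To see this, suppose $\deg f_1=d$ and choose a linear combination $\tilde f$ of the $f_l$ coprime to $f_1$. Given $R\in\mathcal P_{j+d}$, solve $\tilde fv\equiv R\pmod{f_1}$ with $\deg v<d$. Then $(R-\tilde fv)/f_1\in\mathcal P_j$.

By (4), the derivative $\zeta\mapsto2\zeta^\top JP$ of $q:\mathcal P_d^m\to\mathcal P_{2d}$ is onto. As $Z_d$ is open in $q^{-1}(0)$, it is a manifold of dimension $m(d+1)-(2d+1)$. The components of $P_\perp$ also have maximal degree $d$ and no common root, because $P_\perp^\top P_\perp=\lambda_P^2\cos^2\alpha$. So the derivative in $P_\perp$ alone is onto, which gives the last claim.

(c) We have $D(P)^\perp=\{\zeta\in X:\zeta^\top JP\equiv0\}$, which has codimension $r+d$ by (4). If $\zeta$ is orthogonal to the $r+d$ integrals, then $\zeta^\top JP\in\mathcal P_{r+d-1}$ has $r+d$ roots and vanishes.

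(d) A vector orthogonal to $w(e)$ has the form $a\nu(e)+(0,v)$ with $v\perp e$. There $q$ equals $\|v\|^2\tan\alpha\ge0$. If $q(\zeta)\equiv0$, then $\zeta=RP$ with $R$ rational. Since the components of $P$ have no common root, $R$ is a polynomial. Comparing degrees shows that it is constant. ∎

### B. Upper bounds

Let $\Delta=m-2$ for even $r$, and $\Delta=2(m-2)$ for odd $r$.

We use three published facts. Here "definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$, which contains all semialgebraic sets.

- Definable maps and closures do not increase dimension. The members of a definable family of functions of one variable have a uniformly bounded number of monotone pieces [11].
- The integral of a bounded semialgebraic function over a compact interval is a definable function of the remaining variables [12].
- The $\epsilon$-neighborhood of a bounded definable set of dimension at most $k$ in $\mathbb R^n$ has volume $O(\epsilon^{n-k})$ as $\epsilon\to0$ [13].

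**Theorem 1.** Let $K$ be circular and $\kappa=0$. There is a compact definable set $E$, independent of $N$ and of dimension at most $n-\Delta$, such that $F_N(2r-2)$ lies within distance $Ch$ of $E$. In particular, $\operatorname{vol}F_N(2r-2)=O(N^{-\Delta})$.

*Proof.* Take $b\in F_N(2r-2)$, an optimal $u$ with more than $2r-2$ violations, and a primer $p$. By (3), $p$ is null. Assumption 2 gives $\delta(p(s_i))\ge1$ for some $i$. So $p\ne0$, and we may write $p=\psi P$ with $P\in Z_d$ and $\|P\|=1$.

At that index $\psi(s_i)<0$, whereas $\psi\ge0$ at each violation. Hence $\psi$ is nonconstant and $d\le r-2$. Since $d$ is even,
$$(m-2)(r-1-d)\ge\Delta.$$

Define
$$\Psi(p)=\int_0^{s(t_f)}\phi(s)\otimes\bar u(p(s))\,\frac{ds}{1+k_ds}.$$
The function $\phi(s)\otimes\bar u(p(s))$ is bounded and semialgebraic in $(p,s)$. Thus $\Psi$ is definable, and the variation of this function in $s$ is bounded uniformly in $p$. As $dt=ds/(1+k_ds)$, we obtain, uniformly in $p$,
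$$h\sum_i\phi(s_i)\otimes\bar u(p(s_i))=\Psi(p)+O(h).$$

By Lemma 1(a), $u_i$ can differ from $\bar u(p(s_i))$ in only two cases.

- If $\psi(s_i)>0$, the difference is a multiple of $JP(s_i)$. These terms contribute an element of $D(P)$.
- If $\lambda_p(s_i)\in\{0,\lambda_1\}$, the difference is bounded. There are at most $2r-2$ such indices, since $\lambda_p$ is nonconstant.

Therefore $b=\Psi(\psi P)+v+O(h)$, where $v\in D(P)$ and $\|v\|\le C$.

Let $E$ be the closure of the set of all points $\Psi(\psi P)+v$ with $d\le r-2$ even, $P\in Z_d$, $\|P\|=1$, $\psi\in\mathcal P_{r-1-d}$, $v\in D(P)$ and $\|v\|\le C$. By Lemma 2, for each $d$ the triples $(P,\psi,v)$ form a semialgebraic set of dimension at most
$$(m-2)(d+1)+(r-d)+(r+d)=n-(m-2)(r-1-d).\tag{5}$$
This is at most $n-\Delta$. ∎

With a penalty, $\psi$ is no longer forced to change sign. Only parity can then force $d<r-1$.

**Theorem 2.** Let $K$ be circular, $\kappa>0$, $m\ge3$ and $r$ even. Then $F_N(4r-4)$ is null for every $N$.

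*Proof.* With more than $4r-4$ violations, one of the equations (3) holds identically in $s$. If the second does, $p$ is constant. For constant $p$ all controls are parallel, so $b$ is a tensor of rank at most one. Such tensors form a null set.

Otherwise $p-z_*=\psi P$ is null and nonconstant, and we take $\lambda_P$ monic. Since $d$ is even and $r-1$ is odd, $d\le r-2$. The polynomial $\lambda=\psi\lambda_P$ is nonconstant, so $I=\{i:\lambda(s_i)=\lambda_1\}$ has at most $r-1$ elements.

Fix $I$ and $d$. By Lemma 1(a), $b$ is a semialgebraic function of the following data:

- the polynomial $\lambda$, which lies in an affine space of dimension $r-|I|$;
- the $|I|$ magnitudes $\|u_i\|$, $i\in I$;
- the polynomial $\lambda_P$, which is one of finitely many monic divisors of $\lambda$;
- the polynomial $P$, which then has at most $(m-3)(d+1)+1$ parameters;
- the total contribution of the indices with $\lambda(s_i)\ge\lambda_*$, which lies in $D(P)$.

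The dimensions add up to (5), which is less than $n$. ∎

For the penalized landing model we can treat every cone. Call a unit vector $w\in K$ a *corner* if $\dim N_K(w)=m-1$.

**Theorem 3.** Let $r=2$ and $\kappa>0$. If $K$ has no corner, then $F_N(2)$ is null for every $N$.

*Proof.* Suppose $i<j<k$ are violations. The convex function $\delta\circ p$ equals $\kappa$ at three points. It therefore equals $\kappa$ on $[s_i,s_k]$ and is at least $\kappa$ everywhere. Put $w=\omega(p(s_j))$. Differentiating at $s_j$ shows that the affine function $w^\top p$ is constant, so $w^\top p\equiv\kappa$. The equality case in the proof of Lemma 1 now gives
$$\delta(p(s))=\kappa\ \Longrightarrow\ \omega(p(s))=w\ \text{ and }\ p(s)\in\kappa w+N_K(w).\tag{6}$$

The set $M=\{\delta=\kappa\}$ is a $C^1$ hypersurface. Let
$$\Lambda=\{(z,\tilde z)\in M\times M:\omega(z)=\omega(\tilde z)\}.$$
Each slice of this closed set is a translate of a normal cone of dimension at most $m-2$. By Fubini's theorem, $\Lambda$ is null in $M\times M$.

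Let $I=\{l:\delta(p(s_l))=\kappa+1\}$. By convexity, $\delta\circ p$ reaches $\kappa+1$ at most once on each side of $[s_i,s_k]$, and does so with nonzero slope. We encode the free magnitudes $\|u_l\|$, $l\in I$, in a reparametrization of $p$. Let $A:\mathbb R\to\mathbb R$ be the affine map with
$$A(s_l)=s_l+\epsilon\|u_l\|\qquad(l\in I).$$
We take a translation if $|I|=1$ and the identity if $I$ is empty. Let $\theta_1,\theta_2$ trisect $[s_i,s_k]$. For $\epsilon>0$ small, depending only on the grid and $\rho_{\max}$, the map $A$ is increasing and $A^{-1}(\theta_1),A^{-1}(\theta_2)\in[s_i,s_k]$. With $\tilde p=p\circ A^{-1}$, (6) gives
$$(\tilde p(\theta_1),\tilde p(\theta_2))\in\Lambda .$$

Now fix $i$, $k$ and the case of Lemma 1(a) that holds at each index. There are finitely many choices. The displayed pair determines $\tilde p$. By the implicit function theorem, the roots $s_l+\epsilon\|u_l\|$ of $\delta\circ\tilde p=\kappa+1$ are $C^1$ functions of the pair. So are the magnitudes $\|u_l\|$ for $l\in I$, the map $A$, and $p$.

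Consequently $w$, and every $u_l$ with $\delta(p(s_l))>\kappa$, are locally Lipschitz functions of the pair. By (6), the other controls contribute $v\otimes w$ to $b$, for some $v\in\mathbb R^2$. Thus $F_N(2)$ is covered by finitely many locally Lipschitz images of subsets of $\Lambda\times\mathbb R^2$. That set is null in the manifold $M\times M\times\mathbb R^2$ of dimension $2m=n$. ∎

### C. Lower bounds

We construct families of optimal controls and measure the moments they reach.

**Lemma 3 (Volume of an optimal family).** Let $S\subset X$ be a smooth manifold of dimension $k\ge0$, and let $\Omega\subset\mathbb R^{n-k}$ be an open box. Let $u_i(p,a)\in U(p(s_i))$ be affine in $a\in\Omega$, with coefficients locally Lipschitz in $p$ off a closed null subset of $S$. Denote the moment by $\beta(p,a)$. Suppose that, for some $v,\mu>0$:

(i) each set $\beta(p,\Omega)$ has $(n-k)$-dimensional volume at least $v$;

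(ii) for some set $I$ of indices, almost every $(p,a)$ and all $\zeta\in T_pS$,
$$h\sum_{i\in I}\zeta(s_i)^\top\partial_\zeta u_i\ge\mu\|\zeta\|^2 .$$

Then $\operatorname{vol}\beta(S\times\Omega)\ge v\mu^k\mathcal H^k(S)$. For finitely many such families, with each $p$ in at most $r$ of the manifolds, the union of the images has volume at least $1/r$ times the sum of these bounds.

*Proof.* The map $U$ is monotone: $(z-\tilde z)^\top(u-\tilde u)\ge0$ for $u\in U(z)$ and $\tilde u\in U(\tilde z)$. At a point of differentiability this gives
$$\zeta(s_i)^\top(\partial_\zeta u_i+\partial_{\dot a}u_i)\ge0\quad\text{for all }\zeta\in T_pS,\ \dot a\in\mathbb R^{n-k}.$$
Hence $\zeta(s_i)^\top\partial_{\dot a}u_i=0$ and $\zeta(s_i)^\top\partial_\zeta u_i\ge0$ for every $i$.

So $\partial_a\beta$ is normal to $S$, and the derivative of $\beta$ is block triangular. Its tangential block $H$ satisfies $\langle\zeta,H\zeta\rangle\ge\mu\|\zeta\|^2$, whence $|\det H|\ge\mu^k$. By (i), the integral of the absolute Jacobian is at least $v\mu^k\mathcal H^k(S)$.

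By Lemma 1(c), $p\in\partial W(\beta(p,a))$. Since $W$ is differentiable almost everywhere on its domain, almost every moment determines $p$, and then $a$ by (i). The area formula gives both claims. ∎

**Theorem 4.** In each case below there is $c>0$ such that the stated bound holds for all large $N$.

(a) If $K$ is circular and $\kappa=0$, then $\operatorname{vol}F_N(cN)\ge cN^{-\Delta}$.

(b) If $K$ has a face of dimension $m-1$ and $\kappa=0$, then $\operatorname{vol}F_N(cN)\ge c$.

(c) If $K$ is circular, $m\ge3$, $r$ is odd and $\kappa>0$, then $\operatorname{vol}F_N(cN)\ge c$.

(d) If $K$ has a corner and $\kappa>0$, then $\operatorname{vol}F_N(cN)\ge c$.

*Proof.* In each construction the intervals are disjoint, closed, nondegenerate subintervals of $(0,s(t_f))$, independent of $N$. Where no control is specified, we take $u_i=\bar u(p(s_i))$. For circular cones we choose $S$ semialgebraic, so this selection is smooth off a closed null subset of $S$.

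Sums $h\sum_{s_i\in L}$ converge to time integrals, uniformly over compact sets of parameters. It therefore suffices to check linear independence and positive definiteness for the limits. Every grid point in $L_1$ will be a violation, which gives more than $cN$ violations. Assumption 1 removes only a null set.

**(a)** Let $d=0$ if $m=2$. Otherwise let $d$ be the largest even integer at most $r-2$. Put $\ell=r-1-d\ge1$, so that $\Delta=(m-2)\ell$. Choose intervals in the order
$$I_1<\dots<I_{\ell-1}<I_0<I_\ell<L_1<\dots<L_{r+d}.$$
Choose a grid value $\tau_j\in I_j$ for each $0\le j\le\ell$. The number of choices is at least $cN^{\ell+1}$. The polynomial $\psi=\prod_{j=1}^\ell(s-\tau_j)$ is negative at $\tau_0$ and positive on every $L_l$.

Fix a nonempty, relatively compact open subset $Y$ of $\{P\in Z_d:\|P\|=1\}$. Define
$$S_\tau=\{\gamma\psi P:P\in Y\},\qquad \gamma=\frac{\lambda_1}{\psi(\tau_0)\lambda_P(\tau_0)}>0 .$$
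This is a manifold of dimension $k=(m-2)(d+1)$, on which $\delta(p(\tau_0))=1$. The derivative of $P\mapsto\gamma\psi P$ is bounded above and below uniformly in $\tau$, so $\mathcal H^k(S_\tau)\ge c$.

With $\epsilon>0$ small, assign the controls

- $u_i=a_lJP(s_i)$ for $s_i\in L_l$, where $a_l\in(\epsilon,2\epsilon)$;
- $u=\frac12\rho_{\min}\xi+v_j$ at $\tau_j$ for $j\ge1$, where $v_j$ ranges over a small cube around $0$ in $\xi^\perp$;
- $u=\sigma\,\Pi p(\tau_0)$ at $\tau_0$, where $\sigma\in(\rho_{\min},\rho_{\max})$.

They satisfy (2), and Assumption 2 holds. The number of parameters is $(r+d)+\ell(m-1)+1=n-k$.

To check (i), divide by $h$ the $\ell(m-1)+1$ edges of $\beta(p,\Omega)$ that come from single grid points. Let $\zeta\in X$ be orthogonal to the limits of all the edges. Lemma 2(c) gives $\zeta^\top JP\equiv0$. For $j\ge1$, the vector $\zeta(\tau_j)$ is orthogonal both to $\xi^\perp$ and to a generator of $K$, so it is zero. Thus $\zeta\in\psi\,T_PZ_d$, a space of dimension $k+1$.

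That space contains $p$, which fails the remaining condition $\zeta(\tau_0)^\top\Pi p(\tau_0)=0$. The orthogonal complement of the $n-k$ limiting edges therefore has dimension at most $k$, and they are independent. By compactness, (i) holds with $v=ch^{\ell(m-1)+1}$.

To check (ii), write a tangent vector as $\zeta=\psi(\dot\gamma P+\gamma\dot P)$, where $\dot P\in T_PZ_d$ is orthogonal to $P$. On $L_1$,
$$\zeta(s_i)^\top\partial_\zeta u_i=a_1\gamma\,\psi(s_i)\,q(\dot P(s_i)).$$
By Lemma 2(d), its integral is positive for $\dot P\neq0$. So (ii) holds with $\mu=c$.

Finally, $p$ determines $\tau_1,\dots,\tau_\ell$ as its real zeros, and $\tau_0$ is one of at most $r-1$ roots of $\lambda_p=\lambda_1$. Lemma 3 gives volume at least
$$cN^{\ell+1}h^{\ell(m-1)+1}\asymp N^{-\Delta}.$$

**(b)** Let $\nu$ be the outer normal of the face. Use the intervals and the polynomial $\psi$ of (a), with $d=0$ and $\ell=r-1$. Let $S_\tau$ be the single point $p=\gamma\psi\nu$, with $\gamma>0$ chosen so that $\delta(p(\tau_0))=1$. This is possible because $K$ has interior points, so $\delta(-\nu)>0$.

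On each of $L_1,\dots,L_r$, use a constant control ranging over a small $(m-1)$-cube in the face, with norm in $(0,\rho_{\min})$. At $\tau_j$, $j\ge1$, let the control range over a segment parallel to $\nu$ inside $\{u\in K:\|u\|<\rho_{\min}\}$. At $\tau_0$ proceed as in (a). There are $n$ parameters.

If $\zeta$ is orthogonal to the rescaled limiting edges, its components in $\nu^\perp$ have $r$ roots and vanish. Also $\zeta(\tau_j)=0$ for $j\ge1$, so $\zeta\in\mathbb Rp$. The condition at $\tau_0$ then gives $\zeta=0$. Hence (i) holds with $v=ch^r$, and (ii) is vacuous. There are at least $cN^r$ choices of $\tau$, and each $p$ arises at most $r-1$ times. Lemma 3 applies.

**(c)** Now $d=r-1$ is even and positive. Scale some $\bar P\in Z_d$ so that $\lambda_{\bar P}-\lambda_*$ takes both signs on $(0,s(t_f))$. Choose $L_1,\dots,L_{2r-1}$ on which it is positive. Choose $L_0$ on which it is negative and so small that $p=z_*+\bar P$ satisfies
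$$p(s)\in\operatorname{int}K,\qquad \kappa<\|p(s)\|<\kappa+1\qquad(s\in L_0).\tag{7}$$

Let $S$ consist of $p=z_*+P$, with $P$ in a small neighborhood of $\bar P$ in $Z_d$. Then $n-k=2r-1$. For $l\ge1$ and $s_i\in L_l$, set $u_i=a_lJP(s_i)$ with $a_l\in(\epsilon,2\epsilon)$. Lemma 2(c) gives (i) with $v=c$.

On $L_1$, the summand in (ii) is $a_1q(\zeta(s_i))\ge0$. Its integral vanishes only for $\zeta\in\mathbb RP$. On $L_0$, the control is $\rho_{\min}p/\|p\|$ and the summand is
$$\frac{\rho_{\min}}{\|p\|}\Big(\|\zeta\|^2-\frac{(p^\top\zeta)^2}{\|p\|^2}\Big)\Big|_{s=s_i}\ \ge0 .\tag{8}$$
This is positive for $\zeta=P$, because $z_*$ is not parallel to $P(s)$. The sum of the two limiting forms is positive definite, so (ii) holds with $\mu=c$. Lemma 3 applies.

**(d)** Let $w$ be a corner and $G=\{z:w^\top z=\kappa\}$. The set $\kappa w+N_K(w)$ has interior points relative to $G$. The hyperplane $G$ also contains points of $\operatorname{int}K$ with norm in $(\kappa,\kappa+1)$, obtained by rescaling interior points near $\kappa w$.

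Take an affine $\bar p:\mathbb R\to G$ that passes through one point of each kind within $(0,s(t_f))$. Choose $L_1,\dots,L_r$ on which $\bar p$ lies in the relative interior of $\kappa w+N_K(w)$, and $L_0$ on which it satisfies (7). Let $S$ be a small neighborhood of $\bar p$ in $\{p\in X:w^\top p\equiv\kappa\}$, so that $n-k=r$. For $l\ge1$ and $s_i\in L_l$, set $u_i=a_lw$ with $0<a_l<\rho_{\min}$.

On $G$, the selection $\bar u$ is locally Lipschitz off the relative boundaries of the convex sets $G\cap\{\delta\le\kappa\}$ and $G\cap\{\delta\le\kappa+1\}$. These boundaries are closed and null, as are their preimages under $p\mapsto p(s_i)$.

The integrals of $\phi$ over $r$ disjoint intervals are independent, which gives (i) with $v=c$. Tangent vectors take values in $w^\perp$, while $p(s)\notin w^\perp$. So (8) is positive wherever $\zeta(s)\ne0$, which gives (ii) with $\mu=c$. Lemma 3 applies. ∎

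### D. The failure rates

Let $j_0=2r-2$ if $\kappa=0$ or $r=2$, and let $j_0=4r-4$ otherwise.

**Theorem 5 (Main Theorem).** Fix the problem data other than $x_{\rm init}$ and $N$. There is $c>0$ such that the following hold for all large $N$, uniformly for $j_0\le j\le cN$.

1. If $K$ is circular and $\kappa=0$, then $\operatorname{vol}F_N(j)\asymp N^{-\Delta}$.
2. If $K$ is circular, $m\ge3$ and $\kappa>0$, then $\operatorname{vol}F_N(j)=0$ for even $r$, and $\operatorname{vol}F_N(j)\asymp1$ for odd $r$.
3. If $K$ is polyhedral, and in particular if $m=2$, then $\operatorname{vol}F_N(j)\asymp1$ for every $\kappa\ge0$.
4. If $r=2$ and $\kappa>0$, then $\operatorname{vol}F_N(j)=0$ when $K$ has no corner, and $\operatorname{vol}F_N(j)\asymp1$ otherwise.

*Proof.* We have $F_N(cN)\subset F_N(j)\subset F_N(j_0)$, and these sets are uniformly bounded. A circular cone has no corner when $m\ge3$. A polyhedral cone has faces of dimension $m-1$, and its extreme rays give corners. Apply Theorems 1–4. ∎

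**Remark 1.** Let $K$ be circular, $m\ge3$ and $\kappa=0$. The set $E$ of Theorem 1 is closed and null, and $b=\hat b+O(h^2)$. So for almost every initial state, and all sufficiently large $N$ at which the two assumptions hold, every optimal control has at most $2r-2$ violations.

**Remark 2.** Failure here concerns which optimum is returned. By the Shapley–Folkman lemma, some optimal control always has at most $n+1$ violations (compare [15]). However, a control in the relative interior of the optimal set violates wherever any optimal control does. Indeed, at such an index all optimal controls have norm at most $\rho_{\min}$ by Lemma 1. A strict convex combination with the violating control then has norm below $\rho_{\min}$, and is nonzero because $K$ contains no line. The central path of a second-order cone program ends in this relative interior (see [14]).

## IV. Worked examples

We use the landing data of [1] without perturbation:
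$$r=2,\quad k_d=0.05,\quad t_f=4.7,\quad N=49,\quad \rho_{\min}=1.2,\quad\rho_{\max}=1.6,\quad\alpha=55^\circ .$$
Gravity is $g=-\xi$, and the vehicle lands at rest at the origin. Both examples are direct calculations and use no solver.

### A. Failure on an open set for control in $\mathbb R^2$

Let $\kappa=0$. Let $w$ be a unit vector along an edge of $K$, with outer unit normal $\nu$. Since $\alpha>45^\circ$, we have $-\nu\in K$. Choose

- $u_i=a_iw$ with $0<a_i<1.2$, for $i\le14$;
- any $u_{15}\in\operatorname{int}K$ with $\|u_{15}\|<1.2$;
- $u_{16}=-\sigma\nu$ with $1.2<\sigma<1.6$;
- $u_i=-1.6\,\nu$ for $i\ge17$.

These controls satisfy (2) with $p(s)=\frac{s_{15}-s}{s_{16}-s_{15}}\,\nu$, so each is optimal for its own initial state. Their variations move $b$ along $\mathbb R^2\otimes w$, $\phi(s_{15})\otimes\nu$ and $\phi(s_{16})\otimes\nu$, which together span $\mathbb R^4$.

Hence an open set of initial states has an optimal control with 15 violations. The bound of [1], which requires its controllability hypothesis, would be 6.

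### B. An a priori test for control in $\mathbb R^3$

For $r=2$, let $\beta_0,\beta_1$ be the projections onto $\xi^\perp$ of the two blocks of $b$. Let $\mathcal A$ be the area of the parallelogram they span. For a landing at rest at the origin with $g$ parallel to $\xi$, (1) gives
$$\beta_0=-\dot y_\perp(0)-k_dy_\perp(0),\qquad \beta_1=y_\perp(0).$$
In $\mathbb R^3$, $\mathcal A$ is then the magnitude of the initial angular momentum per unit mass about the vertical through the landing site.

**Theorem 6.** Let $r=2$, let $K$ be circular, and let Assumptions 1 and 2 hold. Every optimal control has at most two violations if either $\kappa>0$ and $\mathcal A>0$, or $\kappa=0$ and
$$\mathcal A>h\,\rho_{\min}\sin\alpha\,\max_{2\le j\le N-1}\|\beta_1-s_j\beta_0\|.\tag{9}$$

*Proof.* Suppose there are three violations. By symmetry, $\Pi$ preserves every plane containing $\xi$. If $\kappa>0$, then (6) shows that $p$ takes values in such a plane. So do all the controls, and $\mathcal A=0$.

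If $\kappa=0$, the proof of Theorem 1 gives $p=\psi\,\nu(e)$, with $e$ constant and $\psi$ affine. Moreover $\psi$ is negative at some grid point and nonnegative at three, so it takes both signs on the grid. Whenever $\psi(s_i)\neq0$, the horizontal part of $u_i$ is parallel to $e$. Thus $\mathcal A=0$ unless $\psi(s_j)=0$ for some $j$ with $2\le j\le N-1$.

In that case $\beta_1-s_j\beta_0=h\sum_i(s_i-s_j)(u_i)_\perp$ is parallel to $e$. The component of $\beta_0$ orthogonal to $e$ comes from $u_j$ alone and has norm at most $h\rho_{\min}\sin\alpha$. Since $\mathcal A$ is also the area spanned by $\beta_0$ and $\beta_1-s_j\beta_0$, this contradicts (9). ∎

The three-dimensional data of [1] are $y_\perp(0)=(0.5,\,0.45)$ and $\dot y_\perp(0)=(-1.6,\,0)$. They give $\beta_0=(1.575,\,-0.0225)$ and $\mathcal A=0.72$. The maximum in (9) is attained at $s_{48}<5.12$ and is less than $7.59$. Also $h\rho_{\min}\sin\alpha<0.0943$, so the right side of (9) is less than $0.716$.

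Under Assumptions 1 and 2, this landing problem with the circular cone therefore has at most two violations for every $\kappa\ge0$. This agrees with the counts observed in [1]: one for $\kappa=0$ and two for $\kappa=10$.

## V. Conclusion

For unperturbed integrator chains with fuel cost and a fixed final state, we determined the exact order of the volume of initial states at which dual-mode DT-LCvx admits many violations. Planar and polyhedral cones fail on sets that refinement does not remove. Circular cones in dimension three or more fail on sets of order $N^{-(m-2)}$ or $N^{-2(m-2)}$, according to the parity of the chain. The shutdown penalty makes these sets null for even order and gives them volume bounded away from zero for odd order. State constraints, variable mass and free final time are not covered.
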